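# VOLUME GROWTH AND THE VALIDITY OF MARGINAL GIBBS SAMPLERS WITH IMPROPER WORKING PRIORS

Claude

*Autonomous unpublished manuscript*

**Abstract:** An improper prior on a working parameter can accelerate a Gibbs sampler, but it can also change the distribution being sampled. The main theorem of van Dyk (2010) addresses this for a restricted class of samplers with a Markovian marginal chain. We show that it needs an additional hypothesis, and we develop a theory that requires neither the Markov property nor a group structure. Our setting allows any transformations, any updating schedule, and any σ-finite working prior independent of the model parameters, provided that each step is a proper conditional draw and the initial state has a density. For Feller conditionals, we prove a sharp entropy inequality between the limits of the output and the rate at which the chain explores prior mass. When the standard Gibbs sampler has a spectral gap, the asymptotic error of bounded ergodic averages is at most a constant times the square root of this rate. If, in addition, the prior grows polynomially and the moves satisfy a moment condition, the error after $n$ iterations is $O\{(\log n/n)^{1/2}\}$. From a bounded, localized initial density the draws then converge in total variation at rate $n^{-1/2}\log n$, which is optimal up to the logarithm. For steps that are marginally Markovian, we give a necessary and sufficient condition for preserving the target.

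*Key words and phrases:* Entropy, Gibbs sampler, improper prior, marginal data augmentation, non-positive recurrent Markov chain, spectral gap, working parameters.

## 1. Improper Working Priors in Multi-Step Samplers

Let $\pi$ be the posterior distribution of $\psi=(\psi_1,\dots,\psi_P)$. Marginal augmentation (Meng and van Dyk (1999)) and parameter expansion (Liu and Wu (1999)) add an unidentified working parameter $\alpha$ with prior $\nu$. They then run a Gibbs sampler, in transformed coordinates, for

$$m(d\psi,d\alpha)=\pi(d\psi)\,\nu(d\alpha). \tag{1.1}$$

Diffuse working priors tend to mix best, so $\nu$ is often taken to be improper. Then $m$ has infinite mass, and standard ergodic theory does not say whether the draws of $\psi$ represent $\pi$.

The usual answers rely on invariance. If $\alpha$ belongs to a group and $\nu$ is Haar measure, the move can be written as one that preserves $\pi$; see Liu and Wu (1999), Liu and Sabatti (2000), Hobert and Marchev (2008), and the survey of Roy, Khare, and Hobert (2024). Alternatively, one assumes that a subchain is Markovian and identifies its kernel as a limit under proper priors. This approach is due to Meng and van Dyk (1999) and van Dyk and Meng (2001) for two-step samplers. Theorem 2 of van Dyk (2010) extends it to partially marginalized Gibbs (PMG) samplers that transform a single block and draw all of $\alpha$ in their first two steps. Subchains of improper samplers are also studied by Gelfand and Sahu (1999), Hobert (2001), and Lavine (2003), who bounds the lower and upper limits of their distributions. We know of no earlier error bound for general PMG samplers whose marginal chain is not Markovian.

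We replace invariance by a condition on growth. Suppose that after $n$ iterations $\alpha$ lies in a region of prior mass about $e^{hn}$. We show that $h$ bounds the Kullback–Leibler divergences between the limiting distributions of $\psi$ at successive steps, provided the conditionals are Feller. If the standard Gibbs sampler has a spectral gap, the asymptotic error of a bounded average is $O(\sqrt h)$. Such averages are therefore consistent when $h=0$, whether the joint chain is recurrent or transient.

Several of our tools come from elsewhere. The entropy inequality combines forward and backward martingales, as in Lyons and Zheng (1988), with an identity of the kind used in fluctuation theorems (Seifert (2005)). The principle that small entropy dissipation forces local equilibrium appears in Holley (1971) and Liu et al. (2024). The link between entropy and growth is classical for random walks on groups (Kaimanovich and Vershik (1983)). Our finite-sample bound adapts the tilted operators of León and Perron (2004) and the projection estimates that Chlebicka, Łatuszyński, and Miasojedow (2025) use for proper Gibbs samplers.

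Section 2 describes the samplers and gives a counterexample to the earlier theorem. Section 3 defines the growth rate and shows how to check it. Section 4 states the main results, and Section 5 discusses their limits. Two further examples and all proofs are in the Appendix.

## 2. Background

### 2.1. Partially marginalized Gibbs samplers

Each $\psi_p$ and $\alpha$ take values in Polish spaces, $\nu$ is σ-finite, and all functions are measurable. Write $\psi_{-p}$ for the blocks other than $\psi_p$. Let $G_p$ be the standard Gibbs step, which draws $\psi_p$ from $\pi(\cdot\mid\psi_{-p})$ and changes nothing else.

A PMG sampler sets $\tilde\psi_p=\mathcal D_{\alpha,p}(\psi_p)$ for invertible maps $\mathcal D_{\alpha,p}$. Step $p$ draws $\tilde\psi_p$ together with a subvector $\alpha_{(p)}$, given $\tilde\psi_{-p}$ and the rest of $\alpha$. Optional further steps update parts of $\alpha$ given $\tilde\psi$.

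We use only the following features of this construction, and we assume them throughout.

1. An iteration consists of $L\ge P$ steps. Step $j$ draws $Z=(\psi,\alpha)$ from its conditional distribution under $m$ given a statistic $s_j(Z)$.
2. For $p\le P$, the statistic $s_p$ is a function of $(\psi_{-p},\alpha)$.
3. Each step is proper, meaning that the image of $m$ under $s_j$ is σ-finite. For densities, this says that the conditional density can be normalized almost everywhere (Chang and Pollard (1997)).
4. The initial state has a probability density $g$ with respect to $m$.

A run from a fixed point is covered from the first iteration at which its state has a density.

Let $E_j$ be the kernel of Step $j$. It acts as conditional expectation given $s_j$, so it is symmetric with respect to $m$ and is an orthogonal projection in $L^2(m)$. We denote the norm of this space by $\|\cdot\|$.

Write $Z^{(t,j)}$ for the state after Step $j$ of iteration $t$, and put $Z^{(t)}=Z^{(t,L)}=Z^{(t+1,0)}$. The empirical distributions of the output are

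$$\mu_{n,j}=\frac1n\sum_{t=1}^n\delta_{\psi^{(t,j)}}\quad(0\le j\le L),\qquad \mu_n=\mu_{n,L}.$$

### 2.2. Motivating example: a tilted location prior

Apart from its restrictions on the sampler, Theorem 2 of van Dyk (2010) has two hypotheses. Condition (i) is that the conditionals of Steps $2,\dots,P$ under a sequence of proper priors converge to proper conditionals under $\nu$. Condition (ii) is that, under $\nu$, the distribution of the new $\psi_{-1}$ given the current $\psi$ is free of the value of $\alpha$ left by Step 1. The theorem identifies the limiting kernel for $\psi_{-1}$ with that of the sampler that uses $\nu$ and fixes $\alpha$ in Step 1. This sampler would then preserve the target marginal. The two conditions do not suffice.

**Gaussian Example.** Let $\pi=\mathrm N_2(0,\Sigma)$, with unit variances and correlation $\varrho\in(-1,1)$. Take $\tilde\psi_1=\psi_1+\alpha$ and $\nu(d\alpha)=e^{c\alpha}d\alpha$. Step 1 draws $\psi_1$ given $(\psi_2,\alpha)$, and Step 2 draws $(\psi_2,\alpha)$ given $\tilde\psi_1$. Completing the square gives $\alpha\mid\tilde\psi_1\sim\mathrm N(\tilde\psi_1+c,1)$. Hence, whatever the current state, Step 2 returns

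$$\psi\sim\mathrm N_2\{(-c,-\varrho c),\Sigma\}. \tag{2.1}$$

Thus (ii) holds. The proper priors $\mathrm N(c\omega^2,\omega^2)$ have densities proportional to $\exp\{c\alpha-\alpha^2/(2\omega^2)\}$, so (i) holds as $\omega\to\infty$.

Under these proper priors, with $\alpha$ drawn in both steps, the chain for $\psi_2$ is a Gaussian autoregression with stationary distribution $\mathrm N(0,1)$ and coefficient $\varrho^2/(1+\omega^2)$. Its kernel tends to $\mathrm N(0,1)$. By (2.1), the kernel under $\nu$ is $\mathrm N(-\varrho c,1)$. The conclusion fails whenever $\varrho c\ne0$.

The original proof passes to the limit at a fixed value of $\alpha$, whereas the value drawn in Step 1 escapes to infinity. The next section introduces a quantity that detects the problem.

## 3. Measuring the Growth of the Working Prior

### 3.1. The growth rate

Call a function $q(\alpha)>0$ a *gauge* if $\int q\,d\nu\le1$. Fix a gauge and define

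$$H_n=-\log q(\alpha^{(n)}),\qquad h=\limsup_{n\to\infty}H_n/n .$$

The set $\{q\ge e^{-x}\}$ has prior mass at most $e^x$. Thus $H_n$ bounds the logarithm of the mass of the level set that the chain has reached. It can be computed from the output, and $h\ge0$ almost surely (Appendix C.2). The gauge plays no part in running the sampler, and our bounds hold for each choice of it.

For example, with a flat prior on $\mathbb R^d$ we may take $q\propto(1+|\alpha|)^{-d-1}$. Then $h=0$ unless $|\alpha^{(n)}|$ grows exponentially along a subsequence.

### 3.2. Checking the growth rate in advance

Suppose there are functions $V(\alpha)\in[0,\infty)$ and $W(\psi)\in[0,\infty]$ such that every step from $(\psi,\alpha)$ to $(\psi',\alpha')$ satisfies

$$V(\alpha')\le V(\alpha)+W(\psi)+W(\psi'). \tag{3.1}$$

This can often be read off from the transformation. If a step holds $\psi_1+\alpha$ fixed, take $V=|\alpha|$ and $W=|\psi_1|$. If it holds $e^\alpha\psi_1$ fixed, take $V=|\alpha|$ and $W=\big|\log|\psi_1|\big|$.

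**Lemma 1.** *Suppose (3.1) holds.*

**(i)** *If $\nu(V\le R)=O(R^d)$ as $R\to\infty$, and $\pi(W^k)<\infty$ for some $k>d\ge0$, then $H_n=O(\log n)$ almost surely for some gauge.*

**(ii)** *If $W$ is bounded and $\log^+\nu(V\le R)=o(R)$, then $h=0$ almost surely for some gauge.*

## 4. Theoretical Results

### 4.1. An entropy inequality

Our first result assumes nothing about rates of mixing. Write $\mathrm{KL}$ for Kullback–Leibler divergence. We call $G_p$ Feller if it maps bounded continuous functions of $\psi$ to continuous functions.

**Theorem 1.** *Suppose each $G_p$ is Feller. With probability one, the following hold.*

**(i)** *Consider any subsequence along which each $\mu_{n,j}$ converges weakly to a probability distribution $\bar\mu_j$. Then $\bar\mu_0=\bar\mu_L$, $\bar\mu_pG_p=\bar\mu_p$ for $p\le P$, and*

$$\sum_{j=1}^L\mathrm{KL}(\bar\mu_{j-1}\,\|\,\bar\mu_j)\le\liminf H_n/n, \tag{4.1}$$

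*where the lower limit is taken along the subsequence.*

**(ii)** *Suppose also that $\pi$ is the only stationary distribution of the standard Gibbs sampler. If $h=0$, then $\pi$ is the only possible weak limit point of $(\mu_n)$. In that case $\mu_n$ converges weakly to $\pi$ if and only if $(\mu_n)$ is tight.*

Under these conditions, a run with $h=0$ cannot settle on a wrong distribution. It can drift to infinity, as Appendix A shows.

**Gaussian Example.** In Section 2.2 the draws (2.1) are independent, and $\bar\mu_2$ is their common distribution. Step 1 changes only the first mean, from $-c$ to $-\varrho^2c$. Each of the two divergences in (4.1) is therefore $c^2(1-\varrho^2)/2$.

Step 2 preserves $\psi_1+\alpha$, so $\alpha^{(n)}/n\to c(1-\varrho^2)$. With $q\propto e^{-c\alpha}/(1+\alpha^2)$, we obtain $H_n/n\to c^2(1-\varrho^2)$. Thus (4.1) is an equality for every $c$ and $\varrho$.

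### 4.2. Error bounds under a spectral gap

We now drop the Feller assumption. Instead, suppose that for some $\gamma>0$,

$$\sum_{p=1}^P\pi\{(u-G_pu)^2\}\ge\gamma\operatorname{Var}_\pi(u)\quad\text{for all }u\in L^2(\pi). \tag{4.2}$$

This condition concerns only the standard sampler. It says that the uniform random scan has spectral gap at least $\gamma/P$. It holds for some $\gamma>0$ exactly when the deterministic scan has a spectral gap (Chlebicka, Łatuszyński, and Miasojedow (2025, Theorem 1.1)). We may take $\gamma\le P$, and we put $\kappa=PL/\gamma\ge1$.

**Theorem 2.** *Suppose (4.2) holds, and let $f(\psi)$ take values in $[0,1]$.*

**(i)** *If $\|g\|<\infty$, then for each $n\ge1$ and $\varepsilon\in(0,1)$, with probability at least $1-\varepsilon$,*

$$|\mu_n(f)-\pi(f)|^2\le\frac{4\kappa}{n}\left\{H_n+\log\frac{2\|g\|^2}{\varepsilon^2}\right\}. \tag{4.3}$$

**(ii)** *For every initial density, almost surely,*

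$$\limsup_{n\to\infty}|\mu_n(f)-\pi(f)|\le2\sqrt{\kappa h}. \tag{4.4}$$

**Gaussian Example.** Here $\gamma=1-|\varrho|$, so the right side of (4.4) is $4|c|(1+|\varrho|)^{1/2}\le6|c|$. For $|c|\le1$, the indicator of $\{\psi_1\le-c/2\}$ has limiting error $2\Phi(|c|/2)-1\ge|c|/3$, where $\Phi$ is the standard normal distribution function. The order $(h/\gamma)^{1/2}$ therefore cannot be improved.

When a subchain happens to be Markovian, we obtain exact stationarity.

**Corollary 1.** *Suppose (4.2) holds and $\Pr(h=0)>0$. If the draws of a subvector of $\psi$ form a Markov chain with kernel $K$, then the corresponding marginal of $\pi$ is stationary for $K$.*

Under van Dyk's condition (ii), fixing $\alpha$ in Step 1 gives the same kernel for $\psi_{-1}$ as leaving it unchanged. Corollary 1 applies to the latter sampler. It thus gives the intended conclusion of that theorem under (4.2) and the growth condition, with no approximating priors.

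Individual draws also converge, although the joint chain need have no limiting distribution. Write $\pi_n$ for the distribution of $\psi^{(n)}$, and $d_{\rm TV}(\pi_n,\pi)=\sup_A|\pi_n(A)-\pi(A)|$.

**Theorem 3.** *Suppose (4.2) holds and $\|g\|<\infty$. For $n\ge1$ and any set $B$ with $\nu(B)<\infty$, let*

$$\eta=\max_{1\le t\le2n}\Pr(\alpha^{(t)}\notin B),\qquad v=\log(4n)+\log^+\{\|g\|^2\nu(B)\}.$$

*Then, for a constant $C_L$ depending only on $L$,*

$$d_{\rm TV}(\pi_n,\pi)\le C_L\left(v\sqrt{\kappa/n}+\eta\sqrt v\right). \tag{4.5}$$

Together with Lemma 1, these bounds give conditions that can be checked before sampling.

**Corollary 2.** *Suppose (3.1) and (4.2) hold, $\nu(V\le R)=O(R^d)$, and $\pi(W^k)<\infty$ for some $k>d\ge0$.*

**(i)** *For each bounded $f$, $\mu_n(f)-\pi(f)=O\{(\log n/n)^{1/2}\}$ almost surely.*

**(ii)** *For each $f$ with all moments finite under $\pi$, $\mu_n(f)\to\pi(f)$ almost surely.*

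**(iii)** *If $g$ is bounded and $V$ is bounded on $\{g>0\}$, then $d_{\rm TV}(\pi_n,\pi)=O(n^{-1/2}\log n)$.*

**Gaussian Example.** Appendix B of van Dyk (2010) uses the two steps of Section 2.2 with a scale working parameter $\phi$. One of the choices studied there by simulation is

$$\tilde\psi_1=\sqrt\phi\,\psi_1,\qquad\nu(d\phi)=\phi^{-1}e^{-1/\phi}d\phi. \tag{4.6}$$

This prior is improper and is not a Haar measure, and the distribution of the new $\psi$ depends on $\phi$. Corollary 2 applies with $V=\frac12\log^+\phi$, $W=\big|\log|\psi_1|\big|$, and $d=1$, so the sampler converges to the target.

Our Appendix B shows that, for $\varrho=0$ and an initial density allowed by (iii), $d_{\rm TV}(\pi_n,\pi)$ is at least a constant times $n^{-1/2}$. Hence (iii) is optimal up to the logarithm.

### 4.3. An exact criterion in the Markovian case

Call Step $j$ *autonomous* if, for $m$-almost every $(\psi,\alpha)$, the distribution of the new $\psi$ is a kernel $K_j(\psi,\cdot)$ free of $\alpha$. We can then factor the step as

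$$E_j\{(\psi,\alpha),d\psi'd\alpha'\}=K_j(\psi,d\psi')\,N_{\psi,\psi'}(\alpha,d\alpha').$$

The next result needs no spectral gap or growth condition.

**Theorem 4.** *If Step $j$ is autonomous, there is a function $\Delta_j$ such that*

$$\nu N_{\psi,\psi'}=\Delta_j(\psi,\psi')\,\nu$$

*for $\pi(d\psi)K_j(\psi,d\psi')$-almost every pair. Moreover, $\pi K_j=\pi$ if and only if $\Delta_j=1$ for almost every pair.*

Autonomy thus forces the moves of $\alpha$ to rescale the prior, and the step is exact precisely when they preserve it. When the moves are group translations and $\nu$ is the matching Haar measure, this recovers the validity of the Haar constructions cited in Section 1. In Section 2.2, $\Delta_2=\exp\{c(\psi_1'-\psi_1)\}$.

### 4.4. Working priors in a logistic mixed model

Let $y_{il}$ be Bernoulli with log odds $x_{il}^\top(\beta+b_i)$, where the $b_i$ are independent $\mathrm N(0,T)$. Take $T$ to be known and positive definite, and give $\beta$ a nondegenerate Gaussian prior. Divide $\psi=(\beta,b)$ into blocks so that, for each $k$, $\beta_k$ and $b_{1k}$ lie in different blocks. We use the recentering of van Dyk (2010), $\tilde b_i=b_i+\alpha$ and $\tilde\beta=\beta-\alpha$, with exact conditional draws in place of slice variables.

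The negative log posterior is $a$-strongly convex with an $\ell$-Lipschitz gradient, for some $0<a\le\ell$. For such targets the random scan has gap at least $a/(P\ell)$ (Ascolani, Lavenant, and Zanella (2024, Corollary 3.7)), so (4.2) holds.

For each $k$, every step holds $\tilde\beta_k$ or $\tilde b_{1k}$ fixed. This gives (3.1), with $V$ and $W$ the sums of the absolute coordinates of $\alpha$ and $\psi$. Since $\pi$ has Gaussian tails, all steps are proper for any working prior whose density is bounded by a polynomial. Corollary 2 therefore covers every such prior and every choice of the subvectors $\alpha_{(p)}$ and the optional steps.

## 5. Concluding Remarks

The condition $h=0$ is not necessary for validity. For instance, a component of $\alpha$ that never interacts with $\psi$ may grow at any rate. Theorem 4 gives a necessary and sufficient condition, but only step by step and only for autonomous steps. We have not treated Metropolis steps or working priors that depend on $\psi$, and we do not know the best power of the logarithm in Corollary 2(iii).

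Validity also does not imply acceleration. In Appendix B the standard sampler produces independent draws, yet the improper prior introduces a bias of order at least $n^{-1/2}$. The usual Monte Carlo standard errors do not account for such a bias, whereas (4.3) does.

## Appendix

Throughout, $C$ denotes a finite constant that may change from line to line.

### A. Escape Without a Spectral Gap

Let $\psi_1$ and $\psi_2$ be positive integers. Let $\pi$ give unnormalized masses $k^{-2}$ to $(k,k)$ and $2^{-k}$ to $(k+1,k)$, for $k\ge1$. The standard sampler is Feller and has $\pi$ as its only stationary distribution.

Let $\alpha$ range over the points $(i,i)$ and $(i+1,i)$, $i\ge1$. Index these by $a=\alpha_1+\alpha_2-1$ and give them prior mass $a^4$. Take $\tilde\psi_p=\psi_p-a$ and $\alpha_{(p)}=\alpha_p$. Each step changes $a$ by at most one, so $h=0$ for $q\propto a^{-6}$.

Start at $\psi=\alpha=(1,1)$, which lies in $D=\{\psi=(a,a)\}$. From $D$, a step exits $D$ with a probability that is less than one and at most $Ca^22^{-a}$. Otherwise it redraws $a$ within a pair, with weights $a^2$. The pairs are $\{2i-1,2i\}$ in Step 1 and $\{2i-2,2i-1\}$ in Step 2.

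Consider the auxiliary chain that always makes the second kind of move. Observed once per iteration, its coordinate $\alpha_2$ is a birth and death chain whose reversible masses and edge conductances at $i$ are both of order $i^2$. It is therefore transient, and its expected number of visits to $i$ is at most $Ci^2\sum_{l\ge i}l^{-2}\le Ci$.

The sum of the exit probabilities along the auxiliary path thus has finite mean. The product of their complements is consequently positive almost surely. With positive probability, the sampler stays in $D$ forever and $\psi_1^{(n)}\to\infty$. Tightness can therefore fail in Theorem 1(ii), and consistency can fail without (4.2).

### B. A Lower Bound for the Rate

Take (4.6) with $\varrho=0$, and let $g=1\{\phi\le1\}/\nu_0$, where $\nu_0=\nu(\phi\le1)$. Let $\Gamma_t,\Gamma_t'$ be independent $\mathrm{Gamma}(1/2,1)$ variables. Writing $x_t$ for $\tilde\psi_1^2/2$ in iteration $t$, the sampler is

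$$x_t=\phi_{t-1}\Gamma_t',\qquad\phi_t=\frac{1+x_t}{\Gamma_t},\qquad\frac{(\psi_1^{(t)})^2}{2}=\frac{x_t\Gamma_t}{1+x_t}.$$

For $f=1\{\psi_1^2\le2\}$, it follows that

$$\pi_{t+1}(f)-\pi(f)=\Pr(1<\Gamma_{t+1}\le1+1/x_{t+1})\ge\Pr(1<\Gamma_1\le2)\Pr(\Gamma_1'\le1)\Pr(\phi_t\le1).$$

Let $U_t=\sum_{i\le t}\log(\Gamma_i'/\Gamma_i)$, a centered random walk with finite variance. Solving the recursion gives $\phi_t=\phi_0e^{U_t}+\sum_{i\le t}\Gamma_i^{-1}e^{U_t-U_i}$, so

$$\log^+\phi_t\le\log(t+1)+\max_{i\le t}|\log\Gamma_i|+2\max_{i\le t}|U_i|.$$

By Doob's inequality, the right side has mean at most $C\sqrt t$. Thus $B_t=\{\log^+\phi\le2C\sqrt t\}$ satisfies $\Pr(\phi_t\in B_t)\ge1/2$ and $\nu(B_t)=O(\sqrt t)$.

The chain $(\phi_t)$ alternates between the conditionals of $\tilde\psi_1$ and $\phi$. Its operator $K$ is therefore a positive self-adjoint contraction on $L^2(\nu)$. Hence

$$\Pr(\phi_t\le1)=\nu_0\langle g,K^tg\rangle\ge\nu_0\|K^tg\|^2\ge\frac{\nu_0}{4\nu(B_t)},$$

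where the last step is the Cauchy–Schwarz inequality. This gives the lower bound of order $n^{-1/2}$.

### C. Proofs

#### C.1. Proof of Lemma 1

Every initial distribution with a density is a countable mixture of distributions for which $g$ is bounded and $V\le R_0$ on $\{g>0\}$, for some $R_0$. We may therefore assume these properties. Since each step preserves $m$, every later state has density at most $\|g\|_\infty$.

For (i), list the states in the first $n$ iterations as $Z^i=(\psi^i,\alpha^i)$, $0\le i\le nL$. Put $r=n^{(d+3)/(k-d)}$. If $i$ is the first index with $W(\psi^i)>r$, then (3.1) gives

$$V(\alpha^i)\le R_0+2nLr+W(\psi^i)\le CnW(\psi^i).$$

The probability that such an index exists is thus at most

$$(nL+1)\|g\|_\infty\,m\{W>r,\ V\le CnW\}\le Cn^{d+1}r^{d-k}\pi(W^k)=O(n^{-2}).$$

If there is no such index, then $V(\alpha^i)\le R_n:=R_0+2nLr$ for all $i$. Hence

$$\Pr\Big\{\max_{t\le n}V(\alpha^{(t)})>R_n\Big\}=O(n^{-2}), \tag{C.1}$$

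where $R_n$ grows polynomially. Take $q\propto(1+V)^{-d-1}$ and apply the Borel–Cantelli lemma.

For (ii), set $q=[2i^2\max\{1,\nu(V\le i)\}]^{-1}$ on $\{i-1\le V<i\}$, $i\ge1$. This is a gauge. Since $V(\alpha^{(n)})\le Cn$, we have $H_n=o(n)$. ∎

#### C.2. Proof of Theorem 1

Fix bounded functions $f_1,\dots,f_L$ of $\psi$, and put $r_j=e^{f_j}/E_je^{f_j}$. The denominator is a function of $s_j$, so $E_jr_j=1$. By symmetry, for every $F\ge0$,

$$\int r_j\,E_jF\,dm=\int F\,E_jr_j\,dm=\int F\,dm.$$

Applying this identity $nL$ times, with $r_j$ acting by multiplication, gives

$$\mathbb E\left[\frac{q(\alpha^{(n)})}{g(Z^{(0)})}\prod_{t=1}^n\prod_{j=1}^Lr_j(Z^{(t,j-1)})\right]\le\int(r_1E_1\cdots r_LE_L)^nq\,dm=\int q\,d\nu\le1.$$

By Markov's inequality and the Borel–Cantelli lemma, the quantity in brackets is almost surely at most $n^2$ for all large $n$. Taking logarithms,

$$\sum_j\left\{\mu_{n,j-1}(f_j)-\frac1n\sum_{t=1}^n\log E_je^{f_j}(Z^{(t,j-1)})\right\}\le\frac{H_n}n+o(1).$$

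By concavity, each inner average is at most $\log\{n^{-1}\sum_tE_je^{f_j}(Z^{(t,j-1)})\}$. The argument of this logarithm differs from $\mu_{n,j}(e^{f_j})$ by an average of bounded martingale differences, which tends to zero almost surely. Both quantities are bounded away from zero. Therefore, almost surely,

$$\sum_j\{\mu_{n,j-1}(f_j)-\log\mu_{n,j}(e^{f_j})\}\le H_n/n+o(1). \tag{C.2}$$

Taking every $f_j=0$ shows that $h\ge0$.

Next let $f(\psi)$ be bounded and $p\le P$. Since $s_p$ is a function of $(\psi_{-p},\alpha)$, the tower property gives $E_p(f-G_pf)=0$. The same martingale argument shows that, almost surely,

$$\mu_{n,p}(f-G_pf)\to0. \tag{C.3}$$

Choose a totally bounded metric that generates the topology of the space of $\psi$. Let $\mathcal C$ be a countable rational vector space that is uniformly dense in the bounded uniformly continuous functions. This class determines weak convergence. Because its bounded approximations reach every bounded function in $L^1(\mu+\mu')$, the Donsker–Varadhan formula reads

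$$\mathrm{KL}(\mu\|\mu')=\sup_{f\in\mathcal C}\{\mu(f)-\log\mu'(e^f)\}.$$

Outside one null set, (C.2) and (C.3) hold for all choices of functions in $\mathcal C$.

For (i), $\bar\mu_0=\bar\mu_L$ because $\mu_{n,0}$ and $\mu_{n,L}$ differ in only one term. The Feller property and (C.3) give $\bar\mu_pG_p=\bar\mu_p$. Passing to the limit in (C.2), and maximizing separately over each $f_j$, gives (4.1).

For (ii), suppose $h=0$. In (C.2) take $f_j=\pm\lambda f$, with $f\in\mathcal C$ and $\lambda>0$ rational, and take the other functions to be zero. Hoeffding's lemma gives

$$\limsup_n|\mu_{n,j-1}(f)-\mu_{n,j}(f)|\le\lambda\|f\|_\infty^2/2.$$

Let $\lambda\to0$. If $\mu_n$ converges to $\mu$ along a subsequence, then so does every $\mu_{n,j}$. By (i), $\mu G_p=\mu$ for all $p$, and so $\mu=\pi$. The last assertion follows from Prokhorov's theorem. ∎

#### C.3. An exponential bound

The operator $S=E_L\cdots E_1$ maps the density of $Z^{(t-1)}$ to that of $Z^{(t)}$. For $u\in L^2(m)$, put $u_0=u$, $u_j=E_ju_{j-1}$, and $e_j=u_{j-1}-u_j$. Then

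$$e_j\perp u_j,\qquad\sum_j\|e_j\|^2=\|u\|^2-\|Su\|^2. \tag{C.4}$$

**Lemma 2.** *Suppose (4.2) holds. Let each $f_t(\psi)$ have mean zero under $\pi$ and take values in an interval of length $\lambda_t$. Then, for nonnegative $\chi\in L^2(m)$,*

$$\mathbb E\left[\exp\Big\{\sum_{t=1}^nf_t(\psi^{(t)})\Big\}\chi(Z^{(n)})\right]\le\|g\|\,\|\chi\|\exp\Big(\kappa\sum_{t=1}^n\lambda_t^2\Big).$$

*Proof.* For $p\le P$ we have $G_pu_p=u_p$. Hence

$$\|(I-G_p)Su\|^2\le\|Su-u_p\|^2\le L\sum_j\|e_j\|^2.$$

Sum over $p$, apply (4.2) at each fixed $\alpha$, and use (C.4). This yields

$$\|Su\|^2+\kappa^{-1}\int\operatorname{Var}_\pi\{Su(\cdot,\alpha)\}\,\nu(d\alpha)\le\|u\|^2. \tag{C.5}$$

Now let $\pi(y^2)=1$ and $x=\{\operatorname{Var}_\pi(y)\}^{1/2}\le1$. Let $f$ have mean zero and take values in an interval of length $\lambda$. By the Cauchy–Schwarz inequality,

$$|\pi(fy^2)|\le\frac\lambda2\,\pi|y^2-1|\le\frac\lambda2\big[\pi\{(y-1)^2\}\,\pi\{(y+1)^2\}\big]^{1/2}=\lambda x.$$

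Hoeffding's lemma under the probability measure $y^2\pi$ then gives $\pi(e^{2f}y^2)\le\exp(2\lambda x+\lambda^2/2)$. Since $x^2/\kappa\le1$,

$$2\lambda x\le\frac{\kappa\lambda^2}{\log2}+\frac{x^2\log2}{\kappa}\le\frac{\kappa\lambda^2}{\log2}+\log\Big(1+\frac{x^2}\kappa\Big).$$

As $1/\log2+1/2<2$ and $\kappa\ge1$, homogeneity gives, for every $y\in L^2(\pi)$,

$$\pi(e^{2f}y^2)\le e^{2\kappa\lambda^2}\{\pi(y^2)+\kappa^{-1}\operatorname{Var}_\pi(y)\}.$$

Take $y=Su(\cdot,\alpha)$, integrate over $\alpha$, and use (C.5). We obtain $\|e^fSu\|\le e^{\kappa\lambda^2}\|u\|$. The expectation in the lemma equals $\langle e^{f_n}S\cdots e^{f_1}Sg,\chi\rangle$, so the claim follows. ∎

#### C.4. Proofs of Theorem 2 and Corollary 1

Let $M_n=n\{\mu_n(f)-\pi(f)\}$. Lemma 2 with $\chi=\sqrt q$ gives

$$\mathbb E\exp(\lambda M_n-\kappa n\lambda^2-H_n/2)\le\|g\|\quad\text{for all real }\lambda.$$

Following the standard method of mixtures, average over $\lambda\sim\mathrm N\{0,1/(2\kappa n)\}$. This yields

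$$\mathbb E\exp\{M_n^2/(8\kappa n)-H_n/2\}\le\sqrt2\,\|g\|.$$

Markov's inequality gives (4.3).

When $\|g\|<\infty$, (4.4) follows by taking $\varepsilon=n^{-2}$ and applying the Borel–Cantelli lemma. In particular, it holds for the positive density proportional to $\min(q,1)$. The law of a run from any other density is absolutely continuous with respect to the law of this run. This proves (ii).

For Corollary 1, let $f$ be a bounded function of the subvector. The strong law for bounded martingale differences gives $\mu_n(Kf-f)\to0$ almost surely. By (4.4), the limit is $\pi(Kf-f)$ almost surely on $\{h=0\}$. Hence $\pi(Kf)=\pi(f)$. ∎

#### C.5. Proof of Theorem 3

We bound the sum of squared biases over time. We then show that the bias is locally close to a polynomial of low degree, so that it cannot concentrate at one iteration. We use two published results.

- For a bounded operator $S$ on a complex Hilbert space and a polynomial $Q$, $\|Q(S)\|\le(1+\sqrt2)\sup|Q(z)|$, where $z$ ranges over $\{\langle Su,u\rangle:\|u\|=1\}$ (Crouzeix and Palencia (2017)).
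- There is an absolute constant $c_0\ge1$ such that $\|Q'\|_2\le c_0D^2\|Q\|_2$ on $[-1,1]$ for every polynomial of degree at most $D$ (Hille, Szegő, and Tamarkin (1937)).

Set $D=\lceil v\rceil\le2v$ and $w=\lfloor n/(4L+5)\rfloor$. We may assume that $\eta\le1/2$ and $w\ge4c_0D^2$. Otherwise the right side of (4.5) exceeds one for a suitable $C_L$. Fix $f$ with values in $[0,1]$, and put $\bar f=f-\pi(f)$ and $a_t=\pi_t(\bar f)$.

*The sum of squares.* Let $\Omega=\{\alpha^{(2n)}\in B\}$ and $b_t=\mathbb E\{\bar f(\psi^{(t)})\mid\Omega\}$. Then $|a_t-b_t|\le\eta$. Apply Lemma 2 over $2n$ iterations, with $f_t=b_t\bar f/(2\kappa)$ and $\chi=1_B$. Jensen's inequality conditional on $\Omega$ gives

$$\frac12\exp\Big(\frac{\sum b_t^2}{2\kappa}\Big)\le\|g\|\,\nu(B)^{1/2}\exp\Big(\frac{\sum b_t^2}{4\kappa}\Big).$$

Consequently,

$$\sum_{t=1}^{2n}b_t^2\le2\kappa v. \tag{C.6}$$

*Polynomial approximation.* The numerical range of a product of orthogonal projections lies in a Stolz domain (Delyon and Delyon (1999); Badea and Seifert (2016)). We derive the form that we need. For a complex unit vector $u$, let $z=\langle Su,u\rangle$. By (C.4), $1-z=\sum_j\langle e_j,u-u_j\rangle$, so

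$$|1-z|\le\sum_{i\le j}\|e_i\|\|e_j\|\le\frac{L+1}2(1-\|Su\|^2)\le(L+1)(1-|z|).$$

For $t,k\ge1$ and $x\in[0,1]$, we have $x^t(1-x)^k\le\{k/(et)\}^k$. The Crouzeix–Palencia bound therefore gives

$$\|S^t(S-I)^k\|\le3\left\{\frac{(L+1)k}{et}\right\}^k.$$

Put $c_t=\langle S^tg,\bar f1_B\rangle$, so that $|c_t-a_t|\le\eta$ for $1\le t\le2n$. With $t_0=n-w$ and an integer $0\le s\le2w$,

$$c_{t_0+s}=\sum_{k\ge0}\binom sk\langle S^{t_0}(S-I)^kg,\bar f1_B\rangle.$$

We have $\binom sk\le(es/k)^k$ and $(L+1)s/t_0\le1/2$. The $k$th term is thus at most $3\|g\|\nu(B)^{1/2}2^{-k}$ in absolute value. Since $\|g\|^2\nu(B)\le e^v/(4n)$ and $2^{-D}\le e^{-v/2}$, the terms with $k>D$ contribute at most $2/\sqrt n$.

The remaining terms form a polynomial in $s$. Hence there is a polynomial $Q$ of degree at most $D$ with

$$|Q(i)-b_{n+i}|\le2\eta+2/\sqrt n\quad\text{for integers }|i|\le w. \tag{C.7}$$

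*The value at the center.* The orthonormal Legendre polynomials on $[-1,1]$ have absolute value at most one at zero. By the Cauchy–Schwarz inequality, $Q(0)^2\le(D+1)w^{-1}\int_{-w}^wQ^2$. Comparing the integral over each unit interval with the value at its left end gives

$$\int_{-w}^wQ^2\le\sum_{|i|\le w}Q(i)^2+2\int_{-w}^w|QQ'|\le\sum_{|i|\le w}Q(i)^2+\frac{2c_0D^2}w\int_{-w}^wQ^2.$$

The last coefficient is at most $1/2$. Thus $Q(0)^2\le2(D+1)w^{-1}\sum_{|i|\le w}Q(i)^2$. By (C.6) and (C.7),

$$|Q(0)|\le\sqrt{\frac{2(D+1)}w}\left\{\sqrt{2\kappa v}+\sqrt{2w+1}\,\Big(2\eta+\frac2{\sqrt n}\Big)\right\}.$$

Finally, $|a_n|\le|Q(0)|+3\eta+2/\sqrt n$ and $w\ge n/(8L+10)$. These bounds do not depend on $f$, and (4.5) follows. ∎

#### C.6. Proof of Corollary 2

As in Appendix C.1, we may assume that $g$ is bounded and that $V$ is bounded on $\{g>0\}$. Part (i) follows from Lemma 1(i) and (4.3) with $\varepsilon=n^{-2}$.

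For (iii), apply Theorem 3 with $B=\{V\le R_{2n}\}$. Then $v=O(\log n)$, and $\eta=O(n^{-2})$ by (C.1).

For (ii), let $f_n=f\,1\{|f|\le n^{1/4}\}$. By (C.1),

$$\Pr\{\mu_n(f)\ne\mu_n(f_n)\}\le O(n^{-2})+n\|g\|_\infty\,\nu(V\le R_n)\,\pi(|f|>n^{1/4}).$$

This is summable because $f$ has all moments. Applying (4.3) to a rescaling of $f_n$, again with $\varepsilon=n^{-2}$, gives $\mu_n(f_n)-\pi(f_n)=O\{n^{-1/4}(\log n)^{1/2}\}$ almost surely. Since $\pi(f_n)\to\pi(f)$, the result follows. ∎

#### C.7. Proof of Theorem 4

Let $\Lambda(d\psi,d\psi')=\pi(d\psi)K_j(\psi,d\psi')$, and let $\Lambda^*$ be its transpose. The measure $m(dz)E_j(z,dz')$ is symmetric. Integrate $F(\psi,\psi')1_B(\alpha')$ against it, where $F\ge0$ and $\nu(B)<\infty$. Symmetry and autonomy give

$$\int F\cdot(\nu N_{\psi,\psi'})(B)\,d\Lambda=\nu(B)\int F\,d\Lambda^*.$$

Choosing $B$ with $\nu(B)>0$ shows that $\Lambda^*\ll\Lambda$. Put $\Delta_j=d\Lambda^*/d\Lambda$. For each $B$ of finite mass, $(\nu N_{\psi,\psi'})(B)=\Delta_j\nu(B)$ almost everywhere. Let $B$ range over a countable generating class of such sets that covers the space and is closed under intersection. This proves the first assertion.

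If $\Delta_j=1$, then $K_j$ is $\pi$-reversible, and so $\pi K_j=\pi$. Conversely, if $\pi K_j=\pi$, then $K_j$ is a contraction on $L^2(\pi)$. It is idempotent because $E_j$ is. An idempotent contraction on a Hilbert space is self-adjoint. Hence $\Lambda^*=\Lambda$ and $\Delta_j=1$. ∎
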